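\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}

\title{A Universal Bound on the Error of the Saddlepoint Approximation in Classical-Quantum Channel Coding above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M^*(n,\lambda)$ be the largest number of messages that can be sent in $n$ uses of a memoryless classical-quantum channel with average decoding error probability (DEP) $\lambda$. Assume a finite input set, a finite-dimensional output, and no cost constraint. For every such channel, every $n$, and every $\lambda\in(0,1)$, this paper shows that $\ln M^*(n,\lambda)$ lies within $140\ln\big(20n\Gamma(1+|Q^{-1}(\lambda)|)\big)$ nats of an interval determined by the R\'enyi capacities. Here $Q$ is the Gaussian tail, and $\Gamma$ is at most the smaller of the number of inputs and the output dimension. The interval is a single point if $\lambda\geqslant1/2$ or if the rate is above the critical rate, and its length never exceeds $\ln(1/\lambda)$. Above the critical rate, one saddlepoint formula therefore covers the central limit, moderate deviation, error exponent, and strong converse regimes, without symmetry or dispersion assumptions. The error term has the optimal order in each of its three arguments. For $\lambda\neq1/2$, the result extends to classical channels on arbitrary alphabets with finite $\Gamma$.
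\end{abstract}

\section{Introduction}

The subject of this paper is the approximation of $M^*(n,\lambda)$, the maximum size of a code of blocklength $n$ and average DEP $\lambda$, for a memoryless channel whose outputs are quantum states. Discrete memoryless channels (DMCs) are the case in which these states commute. Let $Q$ be the complementary distribution function of a standard Gaussian random variable, and let
\begin{equation}
z=Q^{-1}(\lambda).
\end{equation}
The goal is a single-letter approximation to $\ln M^*(n,\lambda)$ with one error bound for all channels, blocklengths, and DEPs.

When the channel and $\lambda$ are fixed, the usual answer is the \emph{normal approximation} $nC-\sqrt{nV}z$, where $C$ is the capacity and $V$ the dispersion. Its error is $O(\ln n)$ for DMCs with $V>0$~\cite{Strassen,PPV}, and finer terms are given in~\cite{Moulin,YKE}. For classical-quantum channels, it was established in~\cite{TT} and extended to moderate deviations in~\cite{CTT,CH}. The remainders in these results depend on the channel, and the approximation omits terms of order $z^2$.

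When the channel and the rate $R$ are fixed, the relevant quantity is
\begin{equation}\label{EqExponent}
E(R)=\sup_{\alpha>0}\frac{1-\alpha}{\alpha}\,(C_\alpha-R),
\end{equation}
where $C_\alpha$ is the R\'enyi capacity of order $\alpha$. Between the critical rate and $C$, this is the exponent of the DEP~\cite{Gallager,SGB}. Above $C$, it is the exponent of the probability of correct decoding~\cite{DK}. For quantum outputs, the first statement holds with the Petz divergence~\cite{Dalai,Renes,LiYang,ChengLiu} and the second with the sandwiched divergence~\cite{MO}. For classical channels, the converse is known with a polynomial prefactor~\cite{Nak}. Near capacity, however, even a constant factor in $\lambda$ is worth about $\sqrt{nV}/z$ nats. For $z$ of order $n^{1/6}$, this loss and the term $z^2$ are both of order $n^{1/3}$.

Saddlepoint approximations~\cite{Daniels} are meant to join these regimes. For classical random coding bounds, this was done in~\cite{SMG}. Anade, Gorce, Mary, and Perlaza~\cite{AGMP} asked for an error bound at finite $n$. They obtained one by applying the Berry--Esseen theorem under an exponentially tilted distribution, and used it on the dependence testing bound and on the meta converse bound. Their estimate involves tilted third moments of the channel, and it controls the two bounds separately. The distance from the approximation to $\ln M^*(n,\lambda)$ itself is not bounded there.

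\subsection{Contributions}

For $\alpha\neq1$, let
\begin{equation}\label{EqR}
R(\alpha)=nC_\alpha+\frac{\alpha}{\alpha-1}\,\frac{z^2}{2},
\end{equation}
and let
\begin{equation}\label{EqRbar}
\big(\underline R,\ \overline R\big)=
\begin{cases}
\big(\sup_{1/2\leqslant\alpha<1}R(\alpha),\ \sup_{0<\alpha<1}R(\alpha)\big) & \text{if }\lambda<1/2,\\[2pt]
\big(nC,\ nC\big) & \text{if }\lambda=1/2,\\[2pt]
\big(\inf_{\alpha>1}R(\alpha),\ \inf_{\alpha>1}R(\alpha)\big) & \text{if }\lambda>1/2.
\end{cases}
\end{equation}
The main result (Theorem~\ref{ThMain} in Section~\ref{SecMain}) applies to every classical-quantum channel with a finite input set, a finite-dimensional output, and no cost constraint. It states that, for all $n$ and $\lambda$,
\begin{equation}\label{EqMain}
\underline R-140\ln N\ \leqslant\ \ln M^*(n,\lambda)\ \leqslant\ \overline R+140\ln N,\qquad N=20\,n\,\Gamma\,(1+|z|),
\end{equation}
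where $\Gamma$, defined in~\eqref{EqGamma}, is at most the smaller of the number of inputs and the output dimension. The rate is said to be \emph{above the critical rate} when orders below $1/2$ do not increase the supremum in~\eqref{EqRbar}. In that case, and for all $\lambda\geqslant1/2$, it holds that $\underline R=\overline R$. Solving $\ln M=\overline R$ for $\lambda$ gives
\begin{equation}
\lambda=Q\Big(\pm\sqrt{2nE\big(\tfrac1n\ln M\big)}\Big),
\end{equation}
with the plus sign below capacity. This is the signed-root form of the saddlepoint approximation.

The proof rests on four observations.
\begin{enumerate}
\item[$(i)$] The additive error term in~\cite{AGMP} can be traded for a shift of the threshold. The size of the shift depends on exponential moments of the summands, but not on their variance (Theorem~\ref{ThSum}).
\item[$(ii)$] At each order $\alpha$, a pair of product states gives rise to a sum of independent classical random variables, whose exponential moments are controlled by $n\Gamma$ (Lemma~\ref{LemDensity}). For $\alpha<1$, this is the construction of Nussbaum and Szko\l a~\cite{NS}. For $\alpha>1$, the construction depends on the order and reproduces the sandwiched divergence.
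\item[$(iii)$] A tail probability of this sum bounds the quantum DEP with leading constant one (Lemmas~\ref{LemAchLow} to~\ref{LemConv}). Any other constant would cost about $\sqrt{nV}/|z|$ nats. The main step is the achievability bound below capacity, in which each output state is truncated twice.
\item[$(iv)$] The order and the reference state can be made to satisfy the saddlepoint equation together, by an intermediate value or fixed point argument. Codewords are never sorted by type, and hence the number of inputs plays no role.
\end{enumerate}

\subsection{Applications}

Inequality~\eqref{EqMain} implies the error exponent above the critical rate and the strong converse exponent cited above. For a fixed channel with $C_{1/2}<C$, it determines $\ln M^*(n,\lambda)$ within $O(\ln n)$ on a range $e^{-cn}\leqslant\lambda\leqslant1-e^{-cn}$ (Corollary~\ref{CorFixed}). Because the constant is absolute, the channel may also change with $n$. For $\lambda\neq1/2$, the Gaussian and $\alpha$-stable noise channels with antipodal inputs studied in~\cite{AGMP} are covered with $\Gamma\leqslant2$ (Corollary~\ref{CorGeneral}).

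Within one regime, and for a fixed DMC or a fixed pair of quantum states, sharper remainders are known; see~\cite{Moulin,QHT}. No bound that is uniform over channels and regimes as in~\eqref{EqMain} appears to have been published.

\section{Sums of Independent Random Variables}\label{SecSums}

Let $Y_1,\ldots,Y_n$ be independent real random variables, each taking finitely many values, and let $S$ be their sum. Let $K(\theta)=\ln\E e^{\theta S}$. Denote by $\Pb_\theta$ the tilted distribution with density $e^{\theta S-K(\theta)}$, and let
\begin{equation}
I(\theta)=\theta K'(\theta)-K(\theta)\geqslant0,\qquad \psi(u)=e^{u^2/2}Q(u).
\end{equation}
The approximation to $\Pb[S>K'(\theta)]$ considered in~\cite{AGMP} is $e^{-I(\theta)}\psi\big(\theta\sqrt{K''(\theta)}\big)$. On $[0,\infty)$, the function $\psi$ decreases, $u\psi(u)$ increases, and
\begin{equation}\label{EqPsi}
\frac1{\sqrt{2\pi}\,(1+u)}\leqslant\psi(u)\leqslant\frac12 .
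\end{equation}
For $v>0$, let $h_v(u)=\frac12-Q(u/v)$, and let $h_0=\frac12$. Then, for $\theta>0$,
\begin{equation}\label{EqLaplace}
\psi(\theta v)=\int_0^\infty\theta e^{-\theta u}h_v(u)\,\mathrm du .
\end{equation}

\subsection{Threshold Shift for the Normal Approximation}

Moving one end of an interval by a few summands absorbs the Berry--Esseen error and leaves a margin.

\begin{Lemma}\label{LemWindow}
Suppose that each $Y_i$ lies in an interval of length $b>0$, and that $S$ has mean $0$ and variance $v^2$. Let $0<\delta\leqslant1/(20\sqrt n)$. Then,
\begin{align}
\Pb[-4b\leqslant S\leqslant4b+u]&\geqslant h_v(u)+\delta &&\text{for } u\geqslant0,\label{EqWinLow}\\
\Pb[4b\leqslant S-w\leqslant u]&\leqslant h_v(u)-\delta &&\text{for } u\geqslant4b \text{ and } w\geqslant0.\label{EqWinUp}
\end{align}
\end{Lemma}
\begin{proof}See Appendix~\ref{AppWindow}.\end{proof}

\subsection{Threshold Shift for the Saddlepoint Approximation}

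The next theorem compares the tail of $S$ with $Q(z)$ near the point where the Chernoff bound equals $e^{-z^2/2}$. Comparisons of this kind go back to~\cite{Sakh} and, for the binomial distribution, to~\cite{ZS}.

\begin{Theorem}\label{ThSum}
Let $\theta,s,z>0$ and $N\geqslant20n(1+z)$. Assume that, for all $i$,
\begin{equation}\label{EqMoments}
\E\,e^{-Y_i/s}\leqslant N\quad\text{and}\quad\E_\theta\,e^{Y_i/s}\leqslant N .
\end{equation}
Let $a=\big(K(\theta)+z^2/2\big)/\theta$ and $b=6s\ln N$.
\begin{enumerate}
\item[$(a)$] It holds that $\Pb[S\geqslant a+5b]\leqslant(1-1/N)\,Q(z)$.
\item[$(b)$] If $I(\theta)+6\theta b=z^2/2$, then there exists $t\geqslant a-11b$ such that
\begin{equation}
\Pb[S\geqslant t]\geqslant\max\Big\{(1+1/N)\,Q(z),\ N^{-34}e^{K(\theta)-\theta t}\Big\}.
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}See Appendix~\ref{AppSum}.\end{proof}

\section{Application to Classical-Quantum Channel Coding}

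\subsection{System Model}

A channel assigns to each $x$ in a finite set $\mathcal X$ a state $\rho_x$ on $\mathbb C^d$, that is, a positive semidefinite matrix of unit trace. The input $\boldsymbol x\in\mathcal X^n$ produces the state $\rho_{\boldsymbol x}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$.

\begin{Definition}
An $(n,M,\lambda)$-code consists of codewords $\boldsymbol u(1),\ldots,\boldsymbol u(M)\in\mathcal X^n$ and matrices $T_m\geqslant0$ with $\sum_mT_m\leqslant\id$, such that $\frac1M\sum_m\tr\rho_{\boldsymbol u(m)}(\id-T_m)\leqslant\lambda$. The largest $M$ for which such a code exists is $M^*(n,\lambda)$.
\end{Definition}

For a state $\rho$ and a matrix $\sigma>0$, let
\begin{equation}\label{EqG}
\gamma=\max\Big\{0,\frac{\alpha-1}{2\alpha}\Big\},\qquad G=\sigma^{-\gamma}\rho\,\sigma^{-\gamma}.
\end{equation}
The Petz divergence is used below order one, and the sandwiched divergence~\cite{MDSFT,WWY} above it:
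\begin{equation}
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}
\begin{cases}\ln\tr\rho^\alpha\sigma^{1-\alpha}&\text{if }0<\alpha<1,\\ \ln\tr G^\alpha&\text{if }\alpha>1.\end{cases}
\end{equation}
The channel enters the results through
\begin{equation}\label{EqGamma}
C_\alpha=\inf_{\sigma>0,\ \tr\sigma=1}\ \max_xD_\alpha(\rho_x\|\sigma),\qquad
\Gamma=\min\{\tr\Omega:\ \Omega\geqslant\rho_x\text{ for all }x\}.
\end{equation}
The choices $\Omega=\sum_x\rho_x$ and $\Omega=\id$ give $1\leqslant\Gamma\leqslant\min\{|\mathcal X|,d\}$. The following facts are standard~\cite{MDSFT,MO}. Both $D_\alpha$ and $C_\alpha$ are nondecreasing in $\alpha$, and $D_\alpha$ is nonincreasing in $\sigma$. Moreover, $0\leqslant C_\alpha\leqslant\ln\Gamma$, and $C_\alpha$ tends to the capacity $C$ as $\alpha\to1$.

\subsection{Information Density of Order $\alpha$}

Let $(g_i,e_i)$ and $(\mu_j,f_j)$ be the eigenvalues and orthonormal eigenvectors of $G$ in~\eqref{EqG} and of $\sigma$, respectively. Define
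\begin{equation}\label{EqDensity}
p(i,j)=g_i\,\mu_j^{2\gamma}\,|\langle e_i|f_j\rangle|^2,\qquad q(i,j)=\mu_j\,|\langle e_i|f_j\rangle|^2,\qquad\iota=\ln\frac pq .
\end{equation}
The \emph{information density of order $\alpha$} of $(\rho,\sigma)$ is the random variable $\iota$ under $p$. Its distribution does not depend on the choice of eigenvectors. When $\rho$ is random, with finitely many values, probabilities and expectations also average over $\rho$.

\begin{Lemma}\label{LemDensity}
For a fixed state $\rho$, the function $p$ is a probability distribution and $\E e^{(\alpha-1)\iota}=e^{(\alpha-1)D_\alpha(\rho\|\sigma)}$. For tensor products, $\iota$ is a sum of independent information densities of the factors.

Suppose now that $\rho$ is fixed or random, that $\rho\leqslant\kappa\sigma$ with $\kappa\geqslant1$, and that $\tr\sigma\leqslant2$. Then, $Y=\operatorname{sign}(\alpha-1)\,\iota$ satisfies~\eqref{EqMoments} with
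\begin{equation}\label{EqThetaS}
\theta=|\alpha-1|,\qquad s=\max\{1,1/\alpha\},
\end{equation}
and any $N\geqslant2\kappa$. If $\alpha<1$, then also $\E e^\iota\leqslant\kappa$.
\end{Lemma}
\begin{proof}See Appendix~\ref{AppDensity}.\end{proof}

\subsection{Achievability Bounds}

In this section, $M$ messages are assigned independent copies of a random state $\rho$, and $\sigma>0$ is fixed. Let $\bar\lambda$ be the expected average DEP under the best measurement.

\begin{Lemma}\label{LemAchLow}
Let $1/2\leqslant\alpha<1$, and suppose that $\E\rho^\alpha\leqslant Z\sigma^\alpha$. Let $t\in\mathbb R$, an integer $J\geqslant1$, and $\chi\geqslant e^{-J/2}$ satisfy
\begin{equation}\label{EqChi}
\Pb[\iota\geqslant t+J]\leqslant\chi\qquad\text{and}\qquad\Pb[\iota<t+1+r]\leqslant\chi e^{r/2}\quad\text{for all }r\geqslant0 .
\end{equation}
Then, for all $\eta\in(0,1/2]$,
\begin{equation}\label{EqAchLow}
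\sqrt{\bar\lambda}\leqslant\sqrt{\Pb[\iota<t+1]+\Pb[\iota\geqslant t+J]}+\sqrt{84\,\eta J\chi}+\sqrt{\frac{5J^2}\eta(M-1)Z^2e^{(1-2\alpha)t}\tr\sigma}.
\end{equation}
\end{Lemma}

\begin{Lemma}\label{LemAchHigh}
Let $\alpha>1$ and $Z=\E\tr G^\alpha$, and suppose that $\E G^\alpha\leqslant Z\sigma$. Then, for all $t\in\mathbb R$,
\begin{equation}
1-\bar\lambda\geqslant\Pb[\iota\geqslant t]-12\,(M-1)Z^2e^{(1-2\alpha)t}.
\end{equation}
\end{Lemma}
\begin{proof}Appendix~\ref{AppAch} proves both lemmas.\end{proof}

Both bounds use the square-root measurement, analyzed as in~\cite{Holevo}. Truncating each eigenvector of $\rho$ by a spectral projector of $\sigma$ is an idea of Li~\cite{Li}. A second truncation, by the spectrum of the Gram matrix of the truncated vectors, gives the constant one in the first term of~\eqref{EqAchLow}. Grouping eigenvalues geometrically is also a known device; see~\cite{TH}.

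\subsection{Converse Bounds}

Part $(a)$ of the next lemma is a variant of the inequality in~\cite{NS}. Part $(b)$ is its counterpart above capacity.

\begin{Lemma}\label{LemConv}
Let $\rho$ be a state, $\sigma>0$, $0\leqslant T\leqslant\id$, and $t\in\mathbb R$.
\begin{enumerate}
\item[$(a)$] If $\alpha<1$ and $\eta\in(0,1)$, then $\tr\rho(\id-T)\geqslant(1-\eta)^2\big(\Pb[\iota\leqslant t]-\eta^{-2}e^t\tr\sigma T\big)$.
\item[$(b)$] If $\alpha>1$, then $\sqrt{\tr\rho T}\leqslant\sqrt{\Pb[\iota\geqslant t]}+\sqrt{5e^t\tr\sigma T}$.
\end{enumerate}
\end{Lemma}
\begin{proof}See Appendix~\ref{AppConv}.\end{proof}

\subsection{Saddlepoint Approximation}\label{SecMain}

Combining these bounds with Theorem~\ref{ThSum} gives the main result.

\begin{Theorem}\label{ThMain}
Consider any channel with a finite input set and a finite-dimensional output. For all $n\geqslant1$ and $\lambda\in(0,1)$, with $z=Q^{-1}(\lambda)$ and $N=20n\Gamma(1+|z|)$,
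\begin{equation}
\underline R-140\ln N\ \leqslant\ \ln M^*(n,\lambda)\ \leqslant\ \overline R+140\ln N,
\end{equation}
where $\underline R$ and $\overline R$ are defined in~\eqref{EqRbar}.
\end{Theorem}
\begin{proof}See Appendix~\ref{AppMain}.\end{proof}

\begin{Corollary}\label{CorFixed}
In the setting of Theorem~\ref{ThMain}, $0\leqslant\overline R-\underline R\leqslant\ln(1/\lambda)$. If $C_{1/2}<C$, then there exists $c>0$, depending on the channel, such that $\underline R=\overline R$ for all $\lambda\geqslant e^{-cn}$. For such a channel, $\ln M^*(n,\lambda)=\overline R+O(\ln n)$ uniformly on $e^{-cn}\leqslant\lambda\leqslant1-e^{-cn}$.
\end{Corollary}

The sizes $|\mathcal X|$ and $d$ enter Theorem~\ref{ThMain} only through $\Gamma$, which allows infinite alphabets. A \emph{finite restriction} of a channel keeps finitely many inputs and, if the output is classical, quantizes it by a finite measurable partition. For a channel with infinite alphabets, define $C_\alpha$ and $\Gamma$ as suprema over its finite restrictions.

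\begin{Corollary}\label{CorGeneral}
Let $\lambda\neq1/2$. Theorem~\ref{ThMain} holds for channels with an arbitrary input set and a finite-dimensional quantum output. It also holds for classical channels on arbitrary alphabets with $\Gamma<\infty$.
\end{Corollary}
\begin{proof}Appendix~\ref{AppCor} proves both corollaries.\end{proof}

\subsection{Examples}

\begin{Example}[Binary inputs]
With two inputs, $\Gamma\leqslant2$, and the error term is at most $140\ln\big(40n(1+|z|)\big)$ whatever the noise. Consider two pure states $\phi_0$ and $\phi_1$, such as antipodal coherent states. Their average has eigenvalues $(1\pm|\langle\phi_0|\phi_1\rangle|)/2$. Let $H_\beta$ be the R\'enyi entropy of order $\beta$ of these two numbers. Symmetry and H\"older's inequality give $C_\alpha=H_{1/\alpha}$ for $\alpha<1$, and $C_\alpha=H_{\alpha/(2\alpha-1)}$ for $\alpha>1$. Evaluating~\eqref{EqRbar} is then a one-dimensional optimization.
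\end{Example}

\begin{Example}[Order of the error]
None of the three factors of $N$ can be removed. For a binary symmetric channel with crossover probability in $(0,1/2)$, it holds that $\ln M^*(n,1/2)-nC=\frac12\ln n+O(1)$~\cite{PPV}. For the erasure channel with $k$ inputs and erasure probability $1/2$, it holds that $\Gamma=(k+1)/2$ and $\ln M^*(1,1/2)-C\geqslant\frac12\ln k$. For a channel with one input, $M^*(n,\lambda)=\lfloor1/(1-\lambda)\rfloor$, and thus $\ln M^*(n,\lambda)-\overline R=\ln|z|+O(1)$ as $z\to-\infty$.
\end{Example}

\section{Discussion and Further Work}

For the channels of Theorem~\ref{ThMain} and rates above the critical rate, the R\'enyi capacities determine the maximum code size up to a fixed power of $N$. The variance and the third moment of the information density do not appear in the bound.

The result has three limitations. First, the constant $140$ has not been optimized, and it is too large for numerical use at short blocklengths. Second, below the critical rate, $\underline R$ and $\overline R$ differ. Closing that gap would determine the reliability function at all rates. Third, cost constraints, feedback, entanglement assistance, and entangled inputs to a general quantum channel are not treated. With feedback or entangled inputs, the output is no longer a product state, and Lemma~\ref{LemDensity} no longer yields independent summands.

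\appendix

\section{Proof of Lemma~\ref{LemWindow}}\label{AppWindow}

Let $r=b/v\in(0,\infty]$. Since $v^2\leqslant nb^2/4$, it holds that $r\geqslant2/\sqrt n$.

Suppose that $r\leqslant3/8$. By the Berry--Esseen theorem for independent summands~\cite{Shev}, the Kolmogorov distance between $S$ and a centered Gaussian of variance $v^2$ is at most $0.56\,v^{-3}\sum_i\E|Y_i-\E Y_i|^3\leqslant0.56\,r$. Probabilities of intervals therefore differ by at most $1.12\,r$. The Gaussian probability of the interval in~\eqref{EqWinLow} is at least $h_v(u)+h_v(4b)$, and that of the interval in~\eqref{EqWinUp} is at most $h_v(u)-h_v(4b)$. Both claims follow because, by concavity,
\[
h_v(4b)=\tfrac12-Q(4r)\geqslant\tfrac{8r}3\big(\tfrac12-Q(\tfrac32)\big)\geqslant1.155\,r\geqslant1.12\,r+\delta .
\]

Suppose that $r>3/8$. Chebyshev's inequality gives $\Pb[|S|\leqslant4b]\geqslant5/9\geqslant\frac12+\delta$, which proves~\eqref{EqWinLow}. Cantelli's inequality gives $\Pb[S\geqslant4b]\leqslant4/13$, whereas $h_v(u)-\delta\geqslant0.433-0.05$ for $u\geqslant4b$. This proves~\eqref{EqWinUp}.

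\section{Proof of Theorem~\ref{ThSum}}\label{AppSum}

Let $\delta=1/N$. Let $\tilde Y_i$ be the point of $[-b/2,b/2]$ closest to $Y_i$, and mark with a tilde all quantities formed from these variables. Note that $e^{-b/(2s)}=N^{-3}$ and that, by~\eqref{EqPsi},
\begin{equation}\label{EqQlow}
Q(z)\geqslant\frac{7n}N\,e^{-z^2/2}.
\end{equation}
If $\Lambda$ is the cumulant generating function of a sum of independent variables, each in an interval of length $b$, then $|\Lambda'''|\leqslant b\Lambda''$. Hence,
\begin{equation}\label{EqSC}
\Lambda''(u)\leqslant e^{b|u-u'|}\Lambda''(u')\qquad\text{for all }u,u' .
\end{equation}

\emph{Part $(a)$.} Let $Y_i^+=\max\{Y_i,-b/2\}$ and $\Delta_i=Y_i^+-Y_i$. By~\eqref{EqMoments}, $\E\Delta_i\leqslant sN^{-2}$. The density $e^{\theta Y_i^+}/\E e^{\theta Y_i^+}$ is at most one on $\{\Delta_i>0\}$. Jensen's inequality under this density gives $\E e^{\theta Y_i}\geqslant e^{-\theta\E\Delta_i}\E e^{\theta Y_i^+}$. Since $\tilde Y_i\leqslant Y_i^+$, it follows that $\tilde K(\theta)\leqslant K(\theta)+\theta b/2$, and thus
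\[
\tilde a:=\inf_{\vartheta>0}\frac{\tilde K(\vartheta)+z^2/2}\vartheta\leqslant a+\frac b2 .
\]
The next step is to show that
\begin{equation}\label{EqClipped}
\Pb[\tilde S\geqslant\tilde a+9b/2]\leqslant(1-2\delta)\,Q(z).
\end{equation}
The function minimized above has derivative $(\tilde I(\vartheta)-z^2/2)/\vartheta^2$, and $\tilde I$ is nondecreasing with $\tilde I(0)=0$. If the derivative never vanishes, then $\tilde a=\max\tilde S$ and~\eqref{EqClipped} is trivial. Otherwise, $\tilde I(\vartheta)=z^2/2$ and $\tilde a=\tilde K'(\vartheta)$ for some $\vartheta>0$. Let $v^2=\tilde K''(\vartheta)$. A change of measure, followed by~\eqref{EqWinUp} and~\eqref{EqLaplace}, gives
\begin{align*}
\Pb[\tilde S\geqslant\tilde a+9b/2]&=e^{-z^2/2-\vartheta b/2}\int_{4b}^\infty\vartheta e^{-\vartheta u}\,\tilde\Pb_\vartheta\big[4b\leqslant\tilde S-\tilde a-b/2\leqslant u\big]\,\mathrm du\\
&\leqslant(1-2\delta)\,e^{-z^2/2-\vartheta b/2}\,\psi(\vartheta v).
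\end{align*}
By~\eqref{EqSC}, $z^2/2=\int_0^\vartheta u\tilde K''(u)\,\mathrm du\leqslant\frac12\vartheta^2v^2e^{\vartheta b}$. Therefore, $e^{-\vartheta b/2}\psi(\vartheta v)\leqslant\psi(\vartheta ve^{\vartheta b/2})\leqslant\psi(z)$, and~\eqref{EqClipped} follows.

If no $Y_i$ exceeds $b/2$, then $S\leqslant\tilde S$. The remaining event satisfies
\[
\Pb\Big[S\geqslant a,\ \max_iY_i>b/2\Big]\leqslant e^{K(\theta)-\theta a}\sum_i\Pb_\theta[Y_i>b/2]\leqslant e^{-z^2/2}\,nN^{-2}\leqslant\delta\,Q(z).
\]
Adding this to~\eqref{EqClipped} proves $(a)$.

\emph{Part $(b)$.} Write $I=I(\theta)$ and $K=K(\theta)$. The hypothesis gives $\bar s:=\E_\theta S=a-6b$. Tilting by $\theta>0$ does not increase the mean of a decreasing function, and so $\E_\theta e^{|Y_i|/s}\leqslant2N$. Consequently, $\Pb_\theta[S\neq\tilde S]\leqslant2nN^{-2}\leqslant\delta/2$ and $\E_\theta|S-\tilde S|\leqslant2nsN^{-2}\leqslant b$. Let $v^2$ be the variance of $\tilde S$ under $\Pb_\theta$. By~\eqref{EqWinLow}, for all $u\geqslant0$,
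\begin{equation}\label{EqWin2}
\Pb_\theta[-5b\leqslant S-\bar s\leqslant5b+u]\geqslant h_v(u)+\delta/2\geqslant(1+\delta)\,h_v(u).
\end{equation}

Both $\tilde Y_i$ and $Y_i-\tilde Y_i$ are nondecreasing functions of $Y_i$. Chebyshev's association inequality, Jensen's inequality, and~\eqref{EqSC} give
\[
I=\ln\E_\theta e^{-\theta(S-\bar s)}\geqslant\ln\E_\theta e^{-\theta(\tilde S-\E_\theta\tilde S)}\geqslant\tfrac12\theta^2v^2e^{-\theta b}.
\]
Hence, $\theta v\leqslant ze^{\theta b/2}$ and $\psi(\theta v)\geqslant e^{-\theta b/2}\psi(z)$. Integrating~\eqref{EqWin2} against $\theta e^{-\theta u}$ yields
\begin{align}
\Pb[S\geqslant\bar s-5b]&\geqslant e^{-I-5\theta b}\,\E_\theta\Big[\min\big\{1,e^{-\theta(S-\bar s-5b)}\big\};\ S\geqslant\bar s-5b\Big]\nonumber\\
&\geqslant(1+\delta)\,e^{-I-5\theta b}\,\psi(\theta v)\ \geqslant\ (1+\delta)\,Q(z).\label{EqLowTail}
\end{align}

If $\theta b\leqslant3\ln N$, take $t=a-11b$. Then, $e^{K-\theta t}\leqslant N^{33}e^{-z^2/2}\leqslant N^{34}Q(z)$, and~\eqref{EqLowTail} proves the claim.

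If $\theta b>3\ln N$, cover $[a-11b,a-b]$ by $\lceil10\theta b\rceil\leqslant1+z^2\leqslant N^2/400$ intervals $[t,t+1/\theta]$ with $a-11b\leqslant t\leqslant a-b$. By~\eqref{EqWin2} with $u=0$, one of them has $\Pb_\theta$-probability at least $200N^{-3}$. For this interval,
\[
\Pb[S\geqslant t]\geqslant N^{-3}e^{K-\theta t}\geqslant N^{-3}e^{\theta b-z^2/2}\geqslant e^{-z^2/2}\geqslant2Q(z),
\]
which proves the claim in this case.

\section{Proof of Lemma~\ref{LemDensity}}\label{AppDensity}

The sum of $p$ is $\tr G\sigma^{2\gamma}=\tr\rho=1$. For $\alpha<1$, the sum of $p^\alpha q^{1-\alpha}$ is $\tr\rho^\alpha\sigma^{1-\alpha}$. For $\alpha>1$, the powers of $\mu_j$ cancel, so that $p^\alpha q^{1-\alpha}=g_i^\alpha|\langle e_i|f_j\rangle|^2$ and the sum is $\tr G^\alpha$. The statement on tensor products follows by taking product eigenvectors.

If $\rho\leqslant\kappa\sigma$, then $G\leqslant\kappa\sigma^{1-2\gamma}$, which is equivalent to $G^{1/2}\sigma^{2\gamma-1}G^{1/2}\leqslant\kappa\id$. Thus, for every $i$,
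\[
\sum_je^{\iota(i,j)}|\langle e_i|f_j\rangle|^2=g_i\langle e_i|\sigma^{2\gamma-1}|e_i\rangle\leqslant\kappa .
\]
Multiplying by $g_i^{\max\{1,\alpha\}}$ and summing gives $\E e^\iota\leqslant\kappa$ for $\alpha<1$, and $\E e^{\alpha\iota}\leqslant\kappa\,\E e^{\theta\iota}$ for $\alpha>1$. In both cases, $\E e^{-\iota}\leqslant\tr\sigma\leqslant2$. These inequalities survive averaging over $\rho$. For $\alpha>1$, they give~\eqref{EqMoments} directly. For $\alpha<1$, Jensen's inequality gives $\E e^{\alpha\iota}\leqslant\kappa$ and $\E_\theta e^{-\alpha\iota}=\E e^{-\iota}/\E e^{-\theta\iota}\leqslant2\kappa^\theta\leqslant2\kappa$.

\section{Proofs of Lemmas~\ref{LemAchLow} and~\ref{LemAchHigh}}\label{AppAch}

Spectral projectors are written in braces, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Given matrices $A_1,\ldots,A_M\geqslant0$ with sum $\Sigma$, the square-root measurement is $T_m=\Sigma^{-1/2}A_m\Sigma^{-1/2}$, with the inverse taken on the support. Let $e$ be a unit eigenvector of $A_m$ with eigenvalue $w>0$. By Jensen's inequality, $\langle e|T_m|e\rangle\geqslant w\langle e|\Sigma^{-1/2}|e\rangle^2\geqslant w/\langle e|\Sigma|e\rangle$. Therefore,
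\begin{equation}\label{EqSRM}
w\,\langle e|\id-T_m|e\rangle\leqslant\sum_{m'\neq m}\langle e|A_{m'}|e\rangle .
\end{equation}

\subsection{Proof of Lemma~\ref{LemAchLow}}

For $k\in\mathbb Z$, let $P_k=\{e^k\leqslant\rho<e^{k+1}\}$ and $F_k=\{e^{k-t-J}<\sigma\leqslant e^{k-t}\}$. The projectors $F_k$ are not random, and $\sum_kF_k=J\id$. Define
\[
U=\sum_kF_kP_k\rho^{1/4},\qquad A=UU^*=\sum_kF_kP_k\rho^{1/2}F_k,\qquad B=U^*U .
\]
The decoder is the square-root measurement of the matrices $A$ of the $M$ messages. Let $T$ be its element for the transmitted message.

First, $P_k\rho^{1/2}\leqslant e^{(1/2-\alpha)k}\rho^\alpha$, and $e^k\geqslant e^t\sigma$ on the range of $F_k$. Since $\alpha\geqslant1/2$,
\[
\E A\leqslant Z\sum_ke^{(1/2-\alpha)k}F_k\sigma^\alpha\leqslant JZe^{(1/2-\alpha)t}\sigma^{1/2}.
\]
Multiplying~\eqref{EqSRM} by $w$, summing over eigenvectors, and using independence gives
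\begin{equation}\label{EqPair}
\E\tr A^2(\id-T)\leqslant(M-1)\tr(\E A)^2\leqslant(M-1)J^2Z^2e^{(1-2\alpha)t}\tr\sigma .
\end{equation}

Second, $B$ is close to $\rho^{1/2}$. The difference $\rho^{1/2}-B$ is the sum of the mutually orthogonal blocks $\rho^{1/4}P_k(\id-F_kF_l)P_l\rho^{1/4}$, and exchanging $k$ and $l$ preserves the norm of a block. Let $l=k-r$ with $r\geqslant0$. Since $\id-F_kF_l$ is a projector, the squared norm of the block is at most
\[
e^{(l+1)/2}\tr\rho^{1/2}P_k(\id-F_kF_l)\leqslant e^{(1-r)/2}\tr\rho P_k(\id-F_kF_l).
\]
The last trace is the mass that $p$ gives to a set of pairs $(i,j)$ with $e^k\leqslant g_i<e^{k+1}$, on which $\iota<t+1+r$ or $\iota\geqslant t+J$. Sum over $k$ and $r$, and use~\eqref{EqChi}, bounding $\Pb[\iota<t+1+r]$ by one for $r\geqslant J$. This yields
\begin{align}
\E\|\rho^{1/2}-B\|_2^2&\leqslant2e^{1/2}\sum_{r\geqslant0}e^{-r/2}\big(\Pb[\iota<t+1+r]+\Pb[\iota\geqslant t+J]\big)\nonumber\\
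&\leqslant2e^{1/2}(J+5.1)\chi\ \leqslant\ 21J\chi .\label{EqGram}
\end{align}

Third, let $L_k=\{B<\eta e^{k/2}\}$ and write $\rho^{1/2}=X_1+X_2+X_3$, where
\[
X_1=\sum_k(\id-F_k)P_k\rho^{1/2},\qquad X_2=\sum_kUL_kP_k\rho^{1/4},\qquad X_3=\sum_kU(\id-L_k)P_k\rho^{1/4}.
\]
The first term satisfies
\begin{equation}\label{EqX1}
\E\|X_1\|_2^2=\E\sum_k\tr\rho P_k(\id-F_k)\leqslant\Pb[\iota<t+1]+\Pb[\iota\geqslant t+J].
\end{equation}
For the second term, let $(\beta_l,u_l)$ be the eigenpairs of $B$, so that $\|\rho^{1/2}-B\|_2^2=\sum_{i,l}(g_i^{1/2}-\beta_l)^2|\langle e_i|u_l\rangle|^2$. If $e_i$ lies in the range of $P_k$ and $u_l$ in the range of $L_k$, then $\beta_l\leqslant g_i^{1/2}/2$. Hence,
\begin{equation}\label{EqX2}
\|X_2\|_2^2=\sum_k\tr BL_kP_k\rho^{1/2}\leqslant\eta\sum_k\tr L_kP_k\rho\leqslant4\eta\,\|\rho^{1/2}-B\|_2^2 .
\end{equation}
For the third term, a geometric series gives
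\begin{equation}\label{EqX3}
X_3X_3^*\leqslant U\Big(\sum_ke^{(k+1)/2}(\id-L_k)\Big)U^*\leqslant\frac5\eta\,UBU^*=\frac5\eta\,A^2 .
\end{equation}

Finally, $\bar\lambda\leqslant\E\|(\id-T)^{1/2}\rho^{1/2}\|_2^2$. Minkowski's inequality and~\eqref{EqPair}--\eqref{EqX3} give~\eqref{EqAchLow}.

\subsection{Proof of Lemma~\ref{LemAchHigh}}

For $k\in\mathbb Z$, let $\Pi_k=\{e^k\leqslant\sigma<e^{k+1}\}$ and $P_k=\{G^\alpha\geqslant e^{\alpha t+k}\}$, and define
\[
A^{(k)}=\Pi_k\,\sigma^\gamma GP_k\,\sigma^\gamma\,\Pi_k\leqslant\Pi_k\,\rho\,\Pi_k .
\]
The decoder measures $k$ and then applies the square-root measurement of the matrices $A^{(k)}$ of the $M$ messages. Let $T^{(k)}$ be the element for the transmitted message. The probability of correct decoding is at least $\sum_k\tr A^{(k)}T^{(k)}$.

The sum $\sum_k\tr A^{(k)}$ is the mass that $p$ gives to the pairs with $g_i^\alpha\geqslant e^{\alpha t+\lfloor\ln\mu_j\rfloor}$. These include all pairs with $\iota\geqslant t$, and so $\E\sum_k\tr A^{(k)}\geqslant\Pb[\iota\geqslant t]$. Moreover, $GP_k\leqslant e^{(1-\alpha)t-2\gamma k}G^\alpha$, which implies
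\[
\E A^{(k)}\leqslant Ze^{(1-\alpha)t-2\gamma k}\,\sigma^{1+2\gamma}\,\Pi_k\leqslant Ze^{(1-\alpha)t+k+2}\,\id .
\]
The rank of $A^{(k)}$ is at most that of $P_k$. Summing~\eqref{EqSRM} over eigenvectors and over $k$ gives
\[
\E\sum_k\tr A^{(k)}(\id-T^{(k)})\leqslant(M-1)Ze^{(1-\alpha)t+2}\,\E\sum_ke^k\rank P_k .
\]
A geometric series gives $\sum_ke^k\rank P_k\leqslant e^{-\alpha t}\tr G^\alpha/(1-e^{-1})$. Since $e^2/(1-e^{-1})<12$, the lemma follows.

\section{Proof of Lemma~\ref{LemConv}}\label{AppConv}

\emph{Part $(a)$.} Let $\mathcal D$ be the set of pairs with $|\langle e_i|T|f_j\rangle|>\eta|\langle e_i|f_j\rangle|$. Then,
\[
\tr\sigma T\geqslant\tr\sigma T^2\geqslant\eta^2q(\mathcal D),\qquad\tr\rho(\id-T)\geqslant\tr\rho(\id-T)^2\geqslant(1-\eta)^2p(\mathcal D^c).
\]
It remains to note that $p(\mathcal D^c)\geqslant\Pb[\iota\leqslant t]-e^tq(\mathcal D)$.

\emph{Part $(b)$.} Let $X=\sigma^\gamma G^{1/2}$, so that $XX^*=\rho$ and $p(i,j)=|\langle f_j|X|e_i\rangle|^2$. Let $P_k=\{e^k\leqslant G<e^{k+1}\}$ and $F_k=\{\sigma^{1/\alpha}\leqslant e^{k-t}\}$. Split $X$ into $X_1=\sum_kF_kXP_k$ and $X_2=\sum_k(\id-F_k)XP_k$. Then, $\|X_1\|_2^2\leqslant\Pb[\iota\geqslant t]$, and
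\[
X_2X_2^*\leqslant\sigma^{2\gamma}\sum_ke^{k+1}(\id-F_k)\leqslant5e^t\sigma^{2\gamma+1/\alpha}=5e^t\sigma .
\]
The triangle inequality for $\|T^{1/2}X\|_2$ proves the claim.

\section{Proof of Theorem~\ref{ThMain}}\label{AppMain}

Fix $\Omega>0$ with $\tr\Omega\leqslant2\Gamma$ and $\Omega\geqslant\rho_x$ for all $x$. Let $\kappa=2n\Gamma$ and, for any state $\tau$, let $\hat\tau=\tau+\Omega/\kappa$. Then,
\begin{equation}
\rho_x\leqslant\kappa\hat\tau,\qquad\tr\hat\tau\leqslant1+1/n,\qquad\tr\hat\tau^{\otimes n}\leqslant e .
\end{equation}
In each case below, $\iota$ is the information density of order $\alpha$ of a codeword state with respect to some $\sigma=\hat\tau^{\otimes n}$. The codeword is fixed in the converse proofs, and has independent letters in the achievability proofs. By Lemma~\ref{LemDensity}, Theorem~\ref{ThSum} applies to $S=\operatorname{sign}(\alpha-1)\,\iota$, with $\theta$ and $s$ as in~\eqref{EqThetaS} and with $|z|$ in place of $z$. Write $K=K(\theta)$ and $I=I(\theta)$. The inequalities $N\geqslant20$ and~\eqref{EqQlow} are used without mention.

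It suffices to treat $z\neq0$. Indeed, $M^*$ is monotone in $\lambda$, and both $\underline R$ and $\overline R$ tend to $nC$ as $z\to0$.

\subsection{Achievability for $\lambda<1/2$}

Fix $\alpha\in[1/2,1)$. Since $M^*\geqslant1$, it can be assumed that $R(\alpha)\geqslant0$. Let $P_X$ minimize $\tr\big(\sum_xP_X(x)\rho_x^\alpha\big)^{1/\alpha}$, and write $\sum_xP_X(x)\rho_x^\alpha=Z_1\tau^\alpha$ with $\tau$ a state. The derivative toward each input $x$ is nonnegative, which reads $\tr\rho_x^\alpha\tau^{\theta}\geqslant Z_1$. Hence, $Z_1\leqslant e^{-\theta C_\alpha}$.

Draw all letters independently from $P_X$, and let $\sigma=\hat\tau^{\otimes n}$ and $Z=e^{-\theta nC_\alpha}$. Operator monotonicity of the power $\alpha$ gives $\E\rho^\alpha\leqslant Z\sigma^\alpha$. H\"older's inequality gives $\tr\tau^\alpha\hat\tau^\theta\leqslant(1+1/n)^\theta$, and thus $K\leqslant-\theta(nC_\alpha-1)$. Choose
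\[
t=nC_\alpha-\frac{z^2}{2\theta}-2-\frac{30\ln N}\alpha,\qquad\chi=e^{-z^2/2},\qquad J=\lceil N^2\rceil,\qquad\eta=N^{-8}.
\]

Theorem~\ref{ThSum}$(a)$ gives $\Pb[\iota<t+1]\leqslant(1-1/N)\lambda$. The Chernoff bound gives $\Pb[\iota<t+1+r]\leqslant\chi e^{\theta r}\leqslant\chi e^{r/2}$. Since $R(\alpha)\geqslant0$, it holds that $t\geqslant-z^2/2-2-60\ln N$. Together with $n\ln\kappa+z^2+2+60\ln N\leqslant N^2/2$, this gives
\[
\Pb[\iota\geqslant t+J]\leqslant\kappa^ne^{-t-J}\leqslant\chi e^{-N^2/2}\leqslant\frac\lambda{2N}.
\]
Also, $e^{-J/2}\leqslant\chi$. Lemma~\ref{LemAchLow} therefore applies, and the first term in~\eqref{EqAchLow} is at most $\big(1-\frac1{4N}\big)\sqrt\lambda$.

Take $M=\lceil N^{-18}e^{\alpha t}/Z\rceil$. Since $Ze^{\theta t}\leqslant\chi$ and $J\leqslant2N^2$, the square of each of the other two terms is at most $\chi N^{-4}\leqslant\lambda/(8N)^2$. Hence, $\bar\lambda\leqslant\lambda$, and
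\[
\ln M^*(n,\lambda)\geqslant\alpha t+\theta nC_\alpha-18\ln N\geqslant R(\alpha)-49\ln N .
\]

\subsection{Converse for $\lambda<1/2$}

The first step is to build a continuous path of reference states. Letting the order depend on the codeword in this way goes back to~\cite{SGB} and to Augustin's method~\cite{Nak}.

The function $\tr\rho_x^\alpha\tau^{1-\alpha}$ is jointly continuous in $\alpha\in(0,1)$ and in the state $\tau$. Thus, $C_\alpha$ is continuous on $(0,1)$, and it is attained by a state, possibly singular. Fix an integer $k\geqslant1$. As $\alpha\in(0,1)$ ranges over the orders with $nC_\alpha\leqslant k$, the sets $\{\tau:\max_xD_\alpha(\rho_x\|\tau)\leqslant k/n\}$ are nonempty, compact, and nested. Let $\tau_k$ be a state that belongs to all of them. Writing $nC_\alpha=k+u$ with $k\in\mathbb Z$ and $0\leqslant u<1$, define
\[
\sigma_\alpha=\big((1-u)\hat\tau_{k+1}+u\hat\tau_{k+2}\big)^{\otimes n}.
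\]
This is continuous in $\alpha$. The function $\tau\mapsto\tr\rho_x^\alpha\tau^\theta$ is concave and monotone, so that every codeword satisfies
\begin{equation}\label{EqKlow}
K\geqslant-\theta(nC_\alpha+2).
\end{equation}
Expand the tensor power and use $u^l(1-u)^{n-l}\leqslant\binom nl^{-1}$. For each $k$, this bounds $\sigma_\alpha$ by one matrix of trace at most $e(n+1)$. There are at most $n\ln\Gamma+1\leqslant n\Gamma$ values of $k$. Hence, there is a matrix $\sigma^*$ such that
\begin{equation}
\sigma_\alpha\leqslant\sigma^*\ \text{ for all }\alpha\in(0,1),\qquad\tr\sigma^*\leqslant2en^2\Gamma\leqslant N^2/73 .
\end{equation}

The second step selects an order for each message $m$ of an $(n,M,\lambda)$-code. With reference $\sigma_\alpha$ and $b=6\ln N/\alpha$, the quantity $I+6\theta b$ is continuous in $\alpha$. It tends to $\infty$ as $\alpha\to0$. It tends to $0$ as $\alpha\to1$, because $\sigma_\alpha$ stays in a compact set of positive definite matrices. Choose $\alpha$ at which it equals $z^2/2$. Let $t$ be given by Theorem~\ref{ThSum}$(b)$, and let $\pi=\Pb[\iota\leqslant-t]$. Then, $\pi\geqslant(1+1/N)\lambda$ and, by~\eqref{EqKlow},
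\[
\frac{e^{-t}}\pi\leqslant N^{34}e^{-\alpha t-K}\leqslant N^{100}\exp\Big(-\frac K\theta-\frac{\alpha z^2}{2\theta}\Big)\leqslant N^{100}e^{\overline R+2}=:H .
\]
Apply Lemma~\ref{LemConv}$(a)$ at the threshold $-t$ with $\eta=1/(5N)$. Since $(1-\eta)^2(1+1/N)\geqslant1+\frac1{2N}$,
\[
\tr\rho_{\boldsymbol u(m)}(\id-T_m)\geqslant\Big(1+\frac1{2N}\Big)\lambda\,\big(1-25N^2H\tr\sigma^*T_m\big),
\]
which is trivial when the last factor is negative.

The order no longer appears. Averaging over $m$ and using $\sum_mT_m\leqslant\id$ gives $25N^2H\tr\sigma^*/M\geqslant1/(3N)$. Therefore, $\ln M\leqslant\overline R+106\ln N$.

\subsection{Converse for $\lambda>1/2$}

Fix $\alpha>1$ and a state $\tau$ with $\max_xD_\alpha(\rho_x\|\tau)\leqslant C_\alpha+1/n$. With $\sigma=\hat\tau^{\otimes n}$, every codeword satisfies $K\leqslant\theta(nC_\alpha+1)$. Let $t=nC_\alpha+1+z^2/(2\theta)+30\ln N$. Theorem~\ref{ThSum}$(a)$ gives $\Pb[\iota\geqslant t]\leqslant(1-1/N)(1-\lambda)$. For an $(n,M,\lambda)$-code, Lemma~\ref{LemConv}$(b)$ and Minkowski's inequality over the messages yield
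\[
\sqrt{1-\lambda}\leqslant\Big(1-\frac1{2N}\Big)\sqrt{1-\lambda}+\sqrt{\frac{5e^{t+1}}M}.
\]
Hence, $M\leqslant20N^2e^{t+1}/Q(|z|)$, and $\ln M\leqslant R(\alpha)+35\ln N$.

\subsection{Achievability for $\lambda>1/2$}

Consider triples $(P_X,\tau,\alpha)$ formed by an input distribution, a state, and an order in $[1,1+z^2]$. They form a compact convex set. For such a triple, let
\[
G_x=\hat\tau^{-\gamma}\rho_x\hat\tau^{-\gamma},\qquad Z_1=\sum_xP_X(x)\tr G_x^\alpha .
\]
With independent letters drawn from $P_X$ and $\sigma=\hat\tau^{\otimes n}$, it holds that $K=n\ln Z_1$ and
\[
I=\frac{n\theta}{Z_1}\sum_xP_X(x)\tr G_x^\alpha\Big(\ln G_x-\frac1\alpha\ln\hat\tau\Big)-K .
\]
Thus, $\varphi=I+6\theta b-z^2/2$, with $b=6\ln N$, is a continuous function of the triple. It is negative at $\alpha=1$ and positive at $\alpha=1+z^2$.

Map $(P_X,\tau,\alpha)$ to the set of triples $(P'_X,\tau',\alpha')$ such that $P'_X$ is supported on the maximizers of $\tr G_x^\alpha$, $\tau'=\sum_xP_X(x)G_x^\alpha/Z_1$, and $\alpha'$ is the point of $[1,1+z^2]$ closest to $\alpha-\varphi$. This map has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point. At that point, $\alpha>1$, $\varphi=0$, and
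\[
\E G^\alpha=e^K\tau^{\otimes n}\leqslant e^K\sigma,\qquad\frac K\theta=n\max_xD_\alpha(\rho_x\|\hat\tau)\geqslant nC_\alpha-1 .
\]

Let $t$ be given by Theorem~\ref{ThSum}$(b)$, and let $\pi=\Pb[\iota\geqslant t]$. Apply Lemma~\ref{LemAchHigh} with $Z=e^K$ and $M_0=\lceil N^{-36}e^{\alpha t-K}\rceil$ messages. Some code is then decoded correctly with probability at least
\[
\pi-12N^{-36}e^{K-\theta t}\geqslant\big(1-12N^{-2}\big)\pi\geqslant\frac\pi{1+1/N}=:\pi_0\geqslant1-\lambda .
\]
Add messages with $T_m=0$ until there are $M=\lfloor M_0\pi_0/(1-\lambda)\rfloor$ of them. The result is an $(n,M,\lambda)$-code. Since $1-\lambda\leqslant\frac12e^{-z^2/2}$ and $t\geqslant nC_\alpha-1+z^2/(2\theta)-66\ln N$,
\[
\ln M\geqslant t+\frac{z^2}2-70\ln N-\frac1N\geqslant R(\alpha)-137\ln N\geqslant\underline R-137\ln N .
\]
The four cases together prove the theorem.

\section{Proofs of Corollaries~\ref{CorFixed} and~\ref{CorGeneral}}\label{AppCor}

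\emph{Corollary~\ref{CorFixed}.} Only $\lambda<1/2$ needs attention, and in that case $z^2/2\leqslant\ln(1/\lambda)$. For $\alpha<1/2$, it holds that $R(\alpha)\leqslant nC_{1/2}=R(1/2)+z^2/2$, which proves the first claim. If $C_{1/2}<C$, choose $\beta\in(1/2,1)$ with $C_\beta>C_{1/2}$, and let $c=\frac{1-\beta}\beta(C_\beta-C_{1/2})$. Then, $\lambda\geqslant e^{-cn}$ implies $R(\beta)\geqslant nC_{1/2}$, and thus $\underline R=\overline R$. On the stated range, $|z|\leqslant\sqrt{2cn}$, so that $\ln N=O(\ln n)$.

\emph{Corollary~\ref{CorGeneral}.} A code uses finitely many inputs, and classical decoding sets can be approximated by finite unions of rectangles. An $(n,M,\lambda)$-code thus yields, for every $\lambda'>\lambda$, an $(n,M,\lambda')$-code for some finite restriction. The upper bound follows as $\lambda'\to\lambda$, because $\overline R$ is a finite convex or concave function of $z^2$ on each side of $z=0$.

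For $\lambda<1/2$, the lower bound follows by exchanging the suprema over orders and over restrictions. For $\lambda>1/2$, let $f(\alpha)=\frac{\alpha z^2}{2(\alpha-1)}$, which decreases from $\infty$ to $z^2/2$. Choose orders $1<\alpha_1<\cdots<\alpha_L$ such that $f(\alpha_1)\geqslant\underline R$, $f(\alpha_L)\leqslant z^2/2+1$, and consecutive values of $f$ differ by at most one. Choose a restriction that attains each $nC_{\alpha_l}$ within one nat. By monotonicity in $\alpha$, the value of $\underline R$ for this restriction is smaller by at most two nats. Since $137\ln N+2\leqslant140\ln N$, the last case of Appendix~\ref{AppMain} gives the lower bound.

\end{document}
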